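# A Sharp Transmission Law for Periodic Event-Triggered Control under Packet Loss: Generic Timing-Controllable Loops with at Most One Stable Mode

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how rarely periodic event-triggered control (PETC) can update a given feedback law with zero-order hold while keeping an exponential convergence rate $\lambda$. The sampling period is $h$, and up to $m$ successive packets may be lost. The plant is nonlinear and undisturbed, with $n$ states and any number of inputs. We assume that the linearized loop is generic, has at most one stable open-loop eigenvalue, and can be steered to the origin by the choice of update times alone. For small $(m+1)h$, the longest achievable average time between updates is then
$$\frac1H\ln\frac1{(m+1)h}$$
up to a doubly logarithmic additive error. Here $H$ is $n\lambda$ plus the sum of the unstable eigenvalues, so it does not depend on the feedback gain. For small $m$, the upper bound excludes certain resonant sampling periods. The steering assumption holds for an open set of gains, and it is characterized for planar single-input plants of this class.

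## I. Introduction

Event-triggered control [2] and its periodic version [3] aim to implement a given feedback law with few transmissions. Later designs also guarantee a chosen convergence rate [4], [5]. Hertneck, Linsenmayer and Allgöwer [1] give such a PETC mechanism for networks that lose at most $m$ successive packets. Their convergence criterion only requires the Lyapunov function to stay below a decaying barrier. Their trigger rule is more cautious, since it enforces a decrease from each received packet to the next. This raises the question of how much the best trigger rule can save under the same criterion, and how the answer depends on $h$ and $m$.

Several lines of work come close. Gleizer, Madnani and Mazo [6] compute schedules with nearly maximal average inter-sample time among those that respect the deadlines of a reference trigger. The traffic of a given trigger is studied in [7], and a limit on the savings under an $\ell_2$-gain criterion is proved in [8]. Data-rate theorems express the bit rate needed for exponential stabilization by an entropy [9]. Event times can carry part of this information [10], and Khojasteh et al. [11] quantify how delay erodes it. In [9]–[11], the receiver is designed to decode what it is sent. The actuator in [1] only holds the value of a fixed feedback law.

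We show that an entropy nevertheless gives the exact leading constant. Let $L=\ln\frac1{(m+1)h}$, and let $T^*(h,m)$ be the best guaranteed average time between receptions. For large $L$,
$$L-C\;\le\;H\,T^*(h,m)\;\le\;L+\ln L+C,\tag{1}$$
where $C$ is independent of $h$ and $m$. This is proved for generic linearizations that have at most one stable eigenvalue and can be steered to the origin by timing. The upper bound needs a nonresonance condition, which is automatic once $m$ exceeds a constant of the loop.

The upper bound adapts the volume count of Dettmann, Jungers and Mason [12] to a lossy channel and to nearly singular transition matrices. The lower bound uses a standard accessibility argument (cf. [13]) and stabilizes an unstable periodic pattern by small timing changes, in the spirit of [14]. As for quantized feedback [15], the tolerable relative error is set by a product of unstable multipliers.

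Section II states the problem and Section III collects the tools. The two bounds follow in Section IV. Section V treats the pendulum from [1], and Section VI concludes. The proofs are in the Appendix.

*Notation.* We write $|\cdot|$ for the Euclidean norm or the size of a finite set, and $e_i$ for the $i$-th unit vector. The letter $C$ denotes positive constants that may change from line to line and never depend on $h$ or $m$.

## II. Problem Setup

### A. Basic Setup

Consider
$$\dot x(t)=f\big(x(t),\kappa(x(t_k))\big),\qquad t\in[t_k,t_{k+1}),\tag{2}$$
with $x\in\mathbb R^n$ and $\kappa(x)\in\mathbb R^p$. The times $0=t_0<t_1<\dots$ are the *receptions*, and the intervals between them are the *holds*. Both $f$ and $\kappa$ vanish at the origin.

**Assumption 1.** There are a $C^2$ function $V$ and constants $c,c_1,\lambda_0>0$ such that $V(0)=0$, $V(x)\ge c_1|x|^2$ for all $x$, and
$$V'(x)f(x,\kappa(x))\le-2\lambda_0V(x)\quad\text{on }\mathcal X_c=\{V\le c\}.$$
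The map $f$ is $C^1$, and $\kappa$ is $C^1$ near $\mathcal X_c$.

### B. Network Model and Trigger Mechanisms

The sensor may attempt one transmission at each positive multiple of $h$. As in [1], the initial state is received at time zero.

**Assumption 2.** At most $m\ge0$ successive attempts fail, and receptions are acknowledged.

A *mechanism* is any deterministic rule that decides on attempts from the measurements and acknowledgments obtained so far. We set
$$\delta=(m+1)h,\qquad L=\ln(1/\delta).$$

### C. Convergence Criterion and Objective

Fix $\sigma\in(0,1)$ and let $\lambda=\sigma\lambda_0$. The criterion of [1] then reads
$$V(x(t+\delta))\le e^{-2\lambda t}V(x_0),\qquad t\ge0.\tag{3}$$
A mechanism is *admissible* if it makes the origin stable, ensures (3) for all $x_0\in\mathcal X_c$ and all loss patterns, and keeps the holds bounded. As in [1], the bound on the holds is arbitrary and may depend on the mechanism. Our objective is to determine
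$$T^*(h,m)=\sup_{\text{admissible mechanisms}}\ \inf_{x_0,\ \text{losses}}\ \liminf_{k\to\infty}\frac{t_k}{k}.$$

## III. Basic Results

### A. The Linearized Hold Map

Let $A=\partial_xf(0,0)$, $B=\partial_uf(0,0)$, $K=\kappa'(0)$ and $A_K=A+BK$. By Assumption 1, $A_K$ is Hurwitz. A hold of length $\tau$ maps $x$ to $M(\tau)x+o(|x|)$, uniformly for bounded $\tau$, where
$$M(\tau)=I+\int_0^\tau e^{As}ds\,A_K=e^{A\tau}\big(I+b(\tau)K\big),\qquad b(\tau)=\int_0^\tau e^{-As}B\,ds.$$
Write $d(\tau)=\det M(\tau)$.

**Assumption 3.** The pair $(A,B)$ is controllable. The eigenvalues of $A$ are simple and off the imaginary axis, and at most one has negative real part. Two distinct eigenvalues that are not conjugate have different real parts. If both are nonreal, their imaginary parts have an irrational ratio.

Apart from the bound on the number of stable eigenvalues, these conditions hold for almost every $(A,B)$.

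Order the eigenvalues $s_i$ by decreasing real part and define
$$a_i=\max\{\operatorname{Re}s_i,0\},\qquad H=n\lambda+\sum_{i=1}^na_i,\qquad G=\sum_{i=1}^n(a_i-a_n).$$
Take $A$ in real Jordan form, with $r$ blocks of size one or two in this order. Let $S=\operatorname{diag}(S_1,\dots,S_r)$ be $A$ with its negative eigenvalue, if any, replaced by zero. With $Z=A^{-1}A_K$, we have
$$ZM(\tau)Z^{-1}=Ze^{A\tau}+I-Z=:N(\tau)e^{S\tau}.\tag{4}$$
As $\tau\to\infty$, $N(\tau)\to N$ and $N'(\tau)\to0$. The limit $N$ equals $Z$, except that its last column is that of $I-Z$ if $s_n<0$.

We call $K$ *generic* if the following conditions hold.

- **(G1)** The Lie algebra generated by $A_K$ and $BKA_K$ is $\mathbb R^{n\times n}$.
- **(G2)** The positive zeros of $d$ are simple.
- **(G3)** There is a factorization $N=N_-EN_+$, with $E$ block diagonal and invertible, and $N_-,N_+$ block lower and upper triangular with identity diagonal blocks. Moreover, the blocks $g_1,\dots,g_{r-1}$ of $g=N_-^{-1}NSN^{-1}e_n$ are nonzero.

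**Proposition 1.** Under Assumption 3, almost every $K\in\mathbb R^{p\times n}$ is generic.

*Proof.* See Appendix A. ∎

For generic $K$, (4) shows that the set $\mathcal Z$ of positive zeros of $d$ is finite, and that
$$|d(\tau)|\ge C^{-1}\min\{1,\operatorname{dist}(\tau,\mathcal Z)\}\,e^{(H-n\lambda)\tau},\qquad\tau\ge0.\tag{5}$$
We write $q=|\mathcal Z|$.

### B. Steering by Timing

A *plan* is a finite tuple $\boldsymbol\tau=(\tau_1,\dots,\tau_j)$ of positive hold lengths. It leads from $x$ to
$$\Psi(x,\boldsymbol\tau)=M(\tau_j)\cdots M(\tau_1)x.$$
It is a *null plan* for $x$ if $\Psi(x,\boldsymbol\tau)=0$. A null plan is *regular* if $\partial_{\boldsymbol\tau}\Psi$ has rank $n$ there.

**Assumption 4 (timing controllability).** Every $x\ne0$ has a null plan.

Null plans may be long. The next lemma provides one of length $n$, which is needed for the sharp constant.

**Lemma 1.** Let Assumptions 3 and 4 hold and let $K$ be generic. Then every $x\neq0$ has a regular null plan, and some unit vector $x_*$ has a regular null plan of length $n$.

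*Proof.* See Appendix B. ∎

The implicit function theorem and compactness of the unit sphere now give $n_0\in\mathbb N$, $\rho>0$, a compact interval $\mathcal I\subset(0,\infty)$ and a neighborhood $\mathcal W$ of $x_*$ with the following property.

**(S)** Every $x\ne0$ can be led to every target of norm at most $\rho|x|$ by at most $n_0$ holds from $\mathcal I$. If $x/|x|\in\mathcal W$, then $n$ holds suffice.

**Proposition 2.** Let Assumption 3 hold.

(a) If $n=2$, $p=1$ and $K$ is generic and stabilizing, then Assumption 4 holds if and only if $d$ has a positive zero.

(b) For any $n$ and $p$, Assumption 4 holds on a nonempty open set of stabilizing gains.

*Proof.* See Appendix C. ∎

### C. A Deadbeat Estimate

The last tool bounds the timing corrections needed during a sequence of long holds.

**Lemma 2.** Split $\mathbb R^\nu$ into blocks. Let $P=P_-P_0P_+$ be a block factorization of the kind in (G3), and let $\beta\in\mathbb R^\nu$. Suppose that each diagonal block of $P_0$ forms a controllable pair with the corresponding block of $P_-^{-1}\beta$. Then there are $\eta,C>0$ with the following property.

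Let $D$ be diagonal and constant on blocks, with diagonal entries at least one, and with each block value at most $\eta$ times the preceding one. Let $P^{(l)},\beta^{(l)}$ be within $\eta$ of $P,\beta$. Then for each $\xi_0$ there is exactly one sequence of scalars $\vartheta_l$ for which
$$\xi_{l+1}=P^{(l)}D\xi_l+\beta^{(l)}\vartheta_l,\qquad l=0,\dots,\nu-1,$$
ends at $\xi_\nu=0$. It satisfies
$$|\vartheta_l|+|D\xi_l|\le C\,(\det D)\,|\xi_0|.$$

*Proof.* See Appendix D. ∎

## IV. Main Results

### A. An Upper Bound for Every Mechanism

Let
$$\mathcal J=\{j\in\mathbb N:\operatorname{dist}(jh,\mathcal Z)<\delta/L\}.$$
We call $(h,m)$ *nonresonant* if $|\mathcal J|\le m$. Since
$$|\mathcal J|\le q\,\lceil2(m+1)/L\rceil,\tag{6}$$
every pair with $m\ge q$ and $L\ge8q$ is nonresonant. For fixed $m<q$, the resonant periods fill a fraction $O(1/L)$ of the interval $[h,2h]$.

**Theorem 1.** Let Assumptions 1–3 hold and let $K$ be generic. For all nonresonant $(h,m)$ with $\delta$ small enough,
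$$T^*(h,m)\le\frac{L+\ln L+C}{H}.$$

*Proof.* See Appendix E. ∎

**Remark 1.** Some restriction on resonances is needed. For $\dot x=x+u$, $\kappa(x)=-2x$, $V=x^2$, $m=0$ and $h=(\ln2)/j$, one hold brings the state exactly to zero. Hence $T^*=\infty$.

### B. A Mechanism That Attains the Bound

To *execute* a hold $\tau$, the sensor waits $\lceil\tau/h\rceil$ periods after the last reception and then attempts at every sampling time until it succeeds. The actual hold lies in $[\tau,\tau+\delta)$.

A long hold typically amplifies the state at the fastest rate $a_1$. With suitable timing, the growth can be kept at the slowest rate $a_n$, at a cost of about $G/L$ receptions per unit time.

**Lemma 3.** Let Assumptions 1–3 hold, let $K$ be generic and let $C_0>0$. For every small $\delta$, there are a time $T$, a unit vector $x_T$ and $\varepsilon>0$ with the following properties.

(i) $T\ge L/G-C$ if $G>0$, and $T=L^2$ if $G=0$.

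(ii) Suppose that $x/|x|$ is within $C_0\delta$ of $x_T$ at some reception. From then on, as long as $|x(t_k)|\le\varepsilon$, the sensor can enforce holds with lengths in $[T-1,T+1]$ on which
$$|x(t_k+t)|\le Ce^{a_nt}|x(t_k)|.$$

*Proof.* See Appendix F. ∎

The mechanism first pushes the state far below the barrier (3) and then uses this margin for long holds. Its parameters $t_*,C_2,J,J'$ are fixed in Appendix G.

> **Algorithm 1.**
>
> 1. Attempt at every sampling time until the first reception after $t_*$.
> 2. Do the following $J$ times: execute a plan from (S) that leads from the current state $x$ to $C_2\delta|x|x_*$, using $n$ holds if $x/|x|\in\mathcal W$.
> 3. Execute a plan from (S) that leads from the current state $x$ to $\rho|x|x_T$.
> 4. Execute $J'$ holds from Lemma 3, and return to step 2.

**Theorem 2.** Let Assumptions 1–4 hold and let $K$ be generic. For all $(h,m)$ with $\delta$ small enough,
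$$T^*(h,m)\ge\frac{L-C}{H}.$$
Algorithm 1 achieves this with $V(x(t))\le e^{-2\lambda t}V(x_0)$ for all $t\ge0$.

*Proof.* See Appendix G. ∎

Theorems 1 and 2 together give (1). The law extends to the total network load, including lost packets. Define $T^*_{\rm att}$ like $T^*$, with $k$ in the denominator replaced by the number of attempts up to $t_k$.

**Corollary 1.** Under the assumptions of Theorem 2, let $\delta\to0$ and $|\mathcal J|/(m+1)\to0$. The second condition holds, for example, if $m\to\infty$ or $\mathcal J=\emptyset$. Then
$$T^*_{\rm att}(h,m)=(1+o(1))\,\frac{L}{(m+1)H}.$$

*Proof.* See Appendix E. ∎

**Remark 2.** Assumption 4 cannot simply be dropped. If $K$ is generic and $d$ has no positive zero, then (4) gives $|M(\tau)x|\ge|x|/C$ for all $\tau$. For small $x_0$, this yields $|x(t_k)|\ge(2C)^{-k}|x_0|$. Then (3) bounds $T^*$ uniformly in $h$ and $m$.

**Remark 3.** It is essential to carry the margin in (3) across receptions. For generic $K$, (4) gives $|M(\tau)x|\ge|x|/C$ for all large $\tau$. A rule that enforces $V(x(t_{k+1}))\le e^{-2\lambda(t_{k+1}-t_k)}V(x(t_k))$ therefore has holds bounded independently of $h$ near the origin. This applies to the rules of [1].

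## V. Numerical Example

The pendulum in [1] is
$$\dot x_1=x_2,\qquad\dot x_2=0.1(\sin x_1-u\cos x_1),\qquad\kappa(x)=\frac{31.6x_1+40.4x_2+\sin x_1}{\cos x_1}.$$
The function $V=1.278x_1^2+0.632x_1x_2+0.404x_2^2$ satisfies Assumption 1 with $c=0.258$ and $\lambda_0=0.64$. The choice $\sigma=0.35$ of [1] gives $\lambda=0.224$.

The eigenvalues of $A$ are $\pm\omega$ with $\omega=\sqrt{0.1}$, and $A_K$ has characteristic polynomial $\chi(s)=s^2+4.04s+3.16$. The roots of $\chi$ are distinct and differ from $\pm\omega$, so (G1) holds by the argument in Appendix A. Next,
$$d(\tau)=1-4.04\,\frac{\sinh\omega\tau}{\omega}+3.26\,\frac{\cosh\omega\tau-1}{\omega^2}$$
has exactly two positive zeros, near $0.278$ and $2.34$, and both are simple.

For (G3), we have $N_{11}=1-\chi(\omega)/(2\omega^2)\ne0$. Controllability of $(A,B)$ and observability of $(K,A)$ give $N_{12}\ne0$ and $\det N\neq0$. Hence $g_1=-\omega N_{11}N_{12}/\det N\ne0$.

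Thus $K$ is generic, and Proposition 2(a) gives Assumption 4. The law (1) holds with
$$H=\omega+2\lambda\approx0.764,$$
and no sampling periods are excluded when $m\ge2$.

For $m=1$ and $h=1.38\cdot10^{-5}$, the simulation in [1] reports $0.48$ s between receptions. With the above $\lambda$, the trigger rule in Algorithm 1 of [1] cannot exceed $1/(2\lambda)\approx2.2$ s for any $h$. The leading term of (1) is $L/H\approx13.7$ s, and it grows by $3.0$ s whenever $(m+1)h$ is divided by ten. We have not computed $C$, so $13.7$ s is not a guarantee at this particular $h$.

## VI. Conclusion

For generic timing-controllable loops with at most one stable mode, and away from resonances, the best PETC mechanism needs asymptotically $H/L$ receptions per unit time. Each reception is thus worth $\ln\frac1{(m+1)h}$ nats, although the actuator does no decoding.

The mechanism uses an exact model and exact measurements, and the effect of disturbances is not covered. The constant for plants with several stable modes remains open.

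## References

[1] M. Hertneck, S. Linsenmayer, F. Allgöwer, "Nonlinear dynamic periodic event-triggered control with robustness to packet loss based on non-monotonic Lyapunov functions," IEEE CDC, 2019. arXiv:1908.11661.

[2] P. Tabuada, "Event-triggered real-time scheduling of stabilizing control tasks," IEEE Trans. Autom. Control, 2007.

[3] W. P. M. H. Heemels, M. C. F. Donkers, A. R. Teel, "Periodic event-triggered control for linear systems," IEEE Trans. Autom. Control, 2013.

[4] A. V. Proskurnikov, M. Mazo Jr., "Lyapunov event-triggered stabilization with a known convergence rate," IEEE Trans. Autom. Control, 2020.

[5] P. Ong, J. Cortés, "Event-triggered control design with performance barrier," IEEE CDC, 2018.

[6] G. de A. Gleizer, K. Madnani, M. Mazo Jr., "Self-triggered control for near-maximal average inter-sample time," arXiv:2105.03110.

[7] G. de A. Gleizer, M. Mazo Jr., "Chaos and order in event-triggered control," arXiv:2201.04462.

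[8] D. J. Antunes, J. P. Hespanha, "Event-triggered control cannot improve the $\ell_2$ gain of $h_\infty$ optimal periodic control and transmit at a smaller average rate," arXiv:2310.17033.

[9] F. Colonius, "Minimal bit rates and entropy for exponential stabilization," SIAM J. Control Optim., 2012.

[10] E. Kofman, J. H. Braslavsky, "Level crossing sampling in feedback stabilization under data-rate constraints," IEEE CDC, 2006.

[11] M. J. Khojasteh, P. Tallapragada, J. Cortés, M. Franceschetti, "The value of timing information in event-triggered control," arXiv:1609.09594.

[12] C. P. Dettmann, R. M. Jungers, P. Mason, "Lower bounds and dense discontinuity phenomena for the stabilizability radius of linear switched systems," arXiv:2002.10369.

[13] B. Jakubczyk, E. D. Sontag, "Controllability of nonlinear discrete-time systems: a Lie-algebraic approach," SIAM J. Control Optim., 1990.

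[14] E. Ott, C. Grebogi, J. A. Yorke, "Controlling chaos," Phys. Rev. Lett., 1990.

[15] N. Elia, S. K. Mitter, "Stabilization of linear systems with limited information," IEEE Trans. Autom. Control, 2001.

## Appendix

### A. Proof of Proposition 1

Since $A$ has simple eigenvalues, there is $u_0$ such that $(A,Bu_0)$ is controllable. Conditions (G1) and (G3) fail on algebraic sets of gains. It therefore suffices to find one gain satisfying each.

*(G1).* Choose $K=u_0k$, with a row $k$, such that the eigenvalues of $A_K$ are negative, distinct, different from those of $A$, and have pairwise distinct differences. In an eigenbasis of $A_K$, the vector $Bu_0$ has no zero entry, by controllability. Nor has $k$, since otherwise $A$ and $A_K$ would share an eigenvalue. So $BKA_K$ has no zero entry.

As usual, polynomials in $\operatorname{ad}A_K$ then isolate each of its off-diagonal entries. These matrices generate all matrices of trace zero, and $\operatorname{tr}A_K\ne0$.

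*(G3).* Take $K=\epsilon u_0e_n^\top$. Then $Z=I+\epsilon ve_n^\top$, where all blocks of $v=A^{-1}Bu_0$ are nonzero. For small $\epsilon\ne0$, the matrix $N$ is invertible and block upper triangular, so $N_-=I$. Let $j<r$. If $s_n<0$, then $g_j=-S_jv_j/v_r\neq0$. Otherwise, $g_j=\epsilon(a_nI-S_j)v_j+O(\epsilon^2)\ne0$.

*(G2).* We have $d(\tau)=e^{\tau\operatorname{tr}A}\det(I_p+Kb(\tau))$. At a multiple zero $\tau$, there are a unit vector $u$ and a vector $\tilde u\perp u$ with
$$Kb(\tau)u=-u,\qquad K\big(b(\tau)\tilde u+\iota\,b'(\tau)u\big)=-\tilde u.$$
Here $\iota=1$ if $I_p+Kb(\tau)$ has corank one. Otherwise, $\iota=0$ and $|\tilde u|=1$.

The two vectors to which $K$ is applied are independent. Indeed, dependence would force $\tilde u=0$ and $b'(\tau)u=0$. Then $Bu=0$, contradicting the first equation. The bad gains therefore lie in smooth families of affine subspaces of codimension $2p$, with at most $2p-1$ parameters $(\tau,u,\tilde u)$. They form a null set. ∎

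### B. Proof of Lemma 1

*Step 1: one more hold adds a dimension.* Let $\mathcal M\subset\mathbb R^n\setminus\{0\}$ be a submanifold of dimension less than $n$, and fix a sign. We claim that $(y,\tau)\mapsto M(\tau)^{\pm1}y$ is an immersion at some point with $y\in\mathcal M$ and $\tau>0$ arbitrarily small. Otherwise,
$$M(\tau)^{\mp1}\partial_\tau\big(M(\tau)^{\pm1}\big)y=\pm\big(A_K-\tau BKA_K+O(\tau^2)\big)y$$
is tangent to $\mathcal M$ for all $y\in\mathcal M$ and all small $\tau$. Then the fields $A_Ky$ and $BKA_Ky$ and all their brackets are tangent to $\mathcal M$, contradicting (G1).

Starting from a point and iterating $n$ times, we see that the set reachable by plans from any $x\ne0$ has interior points. This step uses only (G1).

*Step 2: a regular null plan of length $n$.* By Assumption 4, $\mathcal Z$ is nonempty. Let $\tau_*\in\mathcal Z$ and $0\ne\ell\in\ker M(\tau_*)$. Since the zero is simple, this kernel is a line and
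$$M'(\tau_*)\ell\notin\operatorname{range}M(\tau_*).\tag{7}$$
Apply Step 1 with the negative sign $n-1$ times, starting from a short segment of the kernel around $\ell$. It follows that
$$(s,\tau_1,\dots,\tau_{n-1})\mapsto x=sM(\tau_1)^{-1}\cdots M(\tau_{n-1})^{-1}\ell$$
has rank $n$ at points where $x$ is arbitrarily close to $\ell$.

Differentiating $\Psi(x,\tau_1,\dots,\tau_{n-1})=s\ell$ at such a point shows that $\ell$ and the $n-1$ vectors $\partial_{\tau_i}\Psi$ form a basis. Hence the vectors $M(\tau_*)\partial_{\tau_i}\Psi$ span the range of $M(\tau_*)$. By (7), $(\tau_1,\dots,\tau_{n-1},\tau_*)$ is a regular null plan for $x$. Normalizing $x$ gives $x_*$.

*Step 3: the map $(x,\tau)\mapsto M(\tau)x$ is open.* This is clear where $d(\tau)\ne0$. Let $\tau_*\in\mathcal Z$, let $w\neq0$ satisfy $w^\top M(\tau_*)=0$, and let $\Pi$ be a projection onto the range of $M(\tau_*)$. Write
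$$w^\top M(\tau)x=(\tau-\tau_*)\psi(x,\tau).$$
The function $\psi$ is analytic and linear in $x$, and $\psi(\ell,\tau_*)\ne0$ by (7). Thus
$$(y,\psi,t)=\big(\Pi M(\tau)x,\ \psi(x,\tau),\ \tau-\tau_*\big)$$
are local coordinates near any $(x,\tau_*)$. In them, the map reads $(y,\psi,t)\mapsto(y,\psi t)$, which is open.

*Step 4: conclusion.* Let $\mathcal O$ be the set of states with a regular null plan. It contains every state from which a plan leads into $\mathcal O$.

We show that every $x\ne0$ lies in $\overline{\mathcal O}$, by induction on the length of its shortest null plan. Length one is Step 2. For a longer plan, $M(\tau_1)x\in\overline{\mathcal O}$ by induction. By Step 3, there are pairs $(x',\tau')$ arbitrarily close to $(x,\tau_1)$ with $M(\tau')x'\in\mathcal O$, and then $x'\in\mathcal O$.

So $\mathcal O$ is dense. By Step 1, every $x\ne0$ can be led into $\mathcal O$, and hence belongs to it. ∎

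### C. Proof of Proposition 2

*(a)* A null plan needs a singular factor, which proves necessity. For sufficiency, use controller form, so that $\dot x_1=x_2$. Suppose that $x\ne0$ has no null plan. Then no state reachable from $x$ has one either.

We claim that the set $\mathcal R$ reachable from any such state meets the line $x_1=0$. If not, by moving to a point of $\mathcal R$ and changing sign, we may assume that $x_1>0$ on $\mathcal R$. For nonreal eigenvalues of $A$, a single hold gives a growing spiral, which is a contradiction.

For real eigenvalues, $s_1>0$, and a hold starting at $y$ gives
$$\dot x_1(t)=\frac{\varphi(y)}{s_1-s_2}e^{s_1t}+O(e^{s_2t}),\qquad\varphi(y)=(-s_2,\,1)A_Ky.$$
Thus $\varphi\ge0$ on $\mathcal R$. Since $\mathcal R$ has interior points, $\varphi>0$ somewhere on it, so a state with $x_2>0$ is reachable. On the half-line $x_2=0$, $x_1>0$, we have $\varphi=-x_1\det A_K<0$. Hence $x_2$ stays positive under every later plan, and $x_1$ never decreases. This is impossible, because fast periodic updates drive the state to zero. The claim follows.

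Applying the claim twice gives a trajectory between two consecutive zeros of $x_1$. At these zeros, $x_2$ has opposite signs. The trajectory therefore meets every line through the origin, including $\ker M(\tau_*)$ for $\tau_*\in\mathcal Z$. Updating there and holding for $\tau_*$ gives a null plan, a contradiction.

*(b)* First let $p=1$. Choose a row $K_0$ such that $K_0B=1$, $(K_0,A)$ is observable, and the zeros of $K_0(sI-A)^{-1}B$ have negative real parts. The controller form shows that such rows form a nonempty open subset of $\{K_0B=1\}$. The gain $K=-K_0/\epsilon$ is stabilizing for small $\epsilon>0$. We show that it also satisfies Assumption 4.

Let $\Pi=I-BK_0$ and $B_\tau=\int_0^\tau e^{As}B\,ds$, and consider the auxiliary system
$$x^+=e^{A\tau}\Pi x+B_\tau u.\tag{8}$$
It is controllable for small $\tau>0$. To see this, suppose that a complex unit row $w$ satisfies $we^{A\tau}\Pi=\zeta w$ and $wB_\tau=0$. If $\zeta=0$, then $we^{A\tau}$ is a multiple of $K_0$. This gives $K_0b(\tau)=0$, which is false for small $\tau$. If $\zeta\ne0$, then $wB=0$ and $w=w\Pi$. Any limit of such rows as $\tau\to0$ is a left eigenvector of $A\Pi$ with $wB=wAB=0$. It is then a left eigenvector of $A$ that annihilates $B$, contradicting controllability.

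Fix a small $\tau$, so that also $K_0B_\tau\ne0$. From any $x^{(0)}$ with $K_0x^{(0)}\ne0$, system (8) can reach $x^{(2n)}=B$ with $K_0x^{(j)}\ne0$ for all $j$. Indeed, on the affine set of inputs that reach $B$, each $K_0x^{(j)}$ with $0<j<2n$ is nonconstant. For $j\le n$, this holds because the first $n$ inputs are free. For $j>n$, the state $x^{(j)}$ can be shifted along $B$ without changing later states.

Two holds approximate one step of (8). The vector $M(\epsilon\theta)x$ extends analytically to $\epsilon=0$, where it equals $x-\theta BK_0x$. If $K_0x\ne0$, the equation $K_0M(\epsilon\theta)x=-\epsilon u$ has an analytic solution $\theta$ near $1$. Holding for $\epsilon\theta$ thus produces the input $u$. Holding next for $\tau$ gives a map that is analytic in $(\epsilon,x,u)$ and equals (8) at $\epsilon=0$.

Moreover, $K_0b(\tau_*)=\epsilon$ defines a small zero $\tau_*$ of $d$, with kernel vector $b(\tau_*)/\tau_*\to B$. Since (8) is controllable, the implicit function theorem shows that all states near $x^{(0)}$ can be led to this kernel vector for small $\epsilon$. By compactness, for each $\gamma>0$ and all small $\epsilon$, every nonzero state in the cone $|K_0x|\ge\gamma|x|$ has a null plan.

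Every nonzero state enters such a cone in one hold, with $\gamma$ independent of $\epsilon$. Indeed, the linear map from $(x,u)$ to the function $K_0(e^{At}x+B_tu)$ on $[1,2]$ is injective, by observability and the absence of a zero at $s=0$. Hence $\max|K_0x(t)|\ge\gamma\max|x(t)|>0$ on this interval. This proves Assumption 4.

By Proposition 1 and Fubini's theorem, we may choose $K_0$ and $\epsilon$ such that $K$ is generic. Lemma 1 then gives regular null plans. These persist under small changes of the state and of the matrix $BK$, so compactness of the sphere gives an open set of gains. For $p>1$, apply this to $(A,Bu_0)$ from Appendix A and perturb the resulting gain in $\mathbb R^{p\times n}$. ∎

### D. Proof of Lemma 2

We first make the recursion block diagonal. For strictly block lower and upper triangular matrices $X_l^-$ and $X_l^+$, put
$$F_l=I+X_l^-+D^{-1}X_l^+D,\qquad U_l=I+DX_l^-D^{-1}+X_l^+.$$
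Then $DF_l=U_lD$. With $X_0^-=X_\nu^+=0$, we solve
$$P^{(l)}U_l=F_{l+1}R_l,\qquad l=0,\dots,\nu-1,$$
for $X_l^+$, $X_{l+1}^-$ and block diagonal $R_l$.

The matrix $D$ enters these equations only through ratios of block values, each at most $\eta$. When the ratios are set to zero, the equations decouple into block triangular factorizations of the $P^{(l)}$, which have invertible Jacobians. For small $\eta$, the implicit function theorem therefore gives a solution in which $U_l$ is bounded, $F_0$ is close to $I$, $F_{l+1}$ is close to $P_-$, and $R_l$ is close to $P_0$.

With $\xi_l=F_l\zeta_l$ and $\tilde\beta_l=F_{l+1}^{-1}\beta^{(l)}$, the recursion becomes
$$\zeta_{l+1}=R_lD\zeta_l+\tilde\beta_l\vartheta_l.\tag{9}$$
Since $R_l$ commutes with $D$, the condition $\zeta_\nu=0$ reads
$$\sum_{l=0}^{\nu-1}D^{\nu-1-l}v_l\,\vartheta_l=-D^\nu v.\tag{10}$$
Here $v_l$ is close to $P_0^{\nu-1-l}P_-^{-1}\beta$, and $|v|\le C|\xi_0|$.

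Let $D_1\ge\dots\ge D_\nu\ge1$ be the diagonal entries of $D$, and expand the determinant of (10) over permutations. By rearrangement, the largest monomial in the $D_i$ is $\Delta=\prod_iD_i^{\nu-i}$. It arises exactly from the permutations that preserve the blocks, and all other monomials are at most $\eta\Delta$.

The coefficient of $\Delta$ is a product of block determinants. Up to sign, each is close to the controllability determinant of that block times a power of the determinant of the block of $P_0$. For small $\eta$, the determinant of (10) thus has modulus at least $\Delta/C$.

In each numerator of Cramer's rule, the columns carry distinct powers of $D$ from $\{0,\dots,\nu\}$. The numerator is therefore at most
$$C|\xi_0|\prod_iD_i^{\nu+1-i}=C|\xi_0|\,\Delta\det D.$$
This bounds $\vartheta_l$. Solving (9) backward from $\zeta_\nu=0$ and using $|\zeta|\le|D\zeta|$ gives the same bound for $D\zeta_l$. Finally, $D\xi_l=U_lD\zeta_l$. ∎

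### E. Proofs of Theorem 1 and Corollary 1

Fix an admissible mechanism and an integer $\mu$ with $1\le\mu\le m+1-|\mathcal J|$.

*The channel.* After any reception, consider the $m+1$ attempts that the mechanism makes if the first $m$ fail. The channel can deliver any one of them by dropping the earlier ones. At least $\mu$ of them give a hold $jh$ with $j\notin\mathcal J$. Let the channel choose uniformly among the last $\mu$ such attempts. For each $x_0$, every word $w=(j_1,\dots,j_k)$ of hold indices then has probability at most $\mu^{-k}$. Write $t(w)=h\sum_ij_i$.

*Volumes.* The holds are bounded, so only finitely many indices $j\notin\mathcal J$ occur. We consider only words in these indices. On a small ball $U$ around the origin, the corresponding nonlinear hold maps are injective, with Jacobian determinants at least $|d(jh)|/2$ in modulus. By stability, solutions from a smaller ball $U_0$ remain in $U$. By (3), they satisfy $|x(t)|\le Ce^{-\lambda t}$.

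Let $X_w$ be the set of $x_0\in U_0$ for which the holds $w$ keep the states at all receptions in $U$ and end at a state of norm at most $Ce^{-\lambda t(w)}$. A change of variables gives
$$\operatorname{vol}X_w\le C\prod_{i=1}^k\frac{2e^{-n\lambda j_ih}}{|d(j_ih)|}.\tag{11}$$

Suppose that $\liminf t_k/k>T_1$ for all $x_0\in U_0$ and all choices of this channel. For each $x_0$, the probability that $t_k\ge kT_1$ then tends to one. This probability is at most the measurable function
$$\Phi_k(x_0)=\mu^{-k}\sum_{w:\ t(w)\ge kT_1}\mathbf 1_{X_w}(x_0).$$
Fatou's lemma gives $\liminf\int\Phi_k\ge\operatorname{vol}U_0>0$.

Set $\alpha=H-1/L>0$. Inserting the factor $e^{\alpha(t(w)-kT_1)}\ge1$ and using (11), we obtain
$$\int\Phi_k\le C\big(2\,\Xi\,e^{-\alpha T_1}\big)^k,\qquad\Xi=\frac1\mu\sum_{j\notin\mathcal J}\frac{e^{(\alpha-n\lambda)jh}}{|d(jh)|}.$$
Hence $\alpha T_1\le\ln(2\Xi)$.

*The sum.* By (5), the $j$-th term is at most $Ce^{-jh/L}/\min\{1,\operatorname{dist}(jh,\mathcal Z)\}$. We have $\sum_{j\ge1}e^{-jh/L}\le L/h$. Near each zero, the reciprocals of the distances between $\delta/L$ and $1$ sum to at most
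$$\frac{2L}{\delta}+\frac2h\ln\frac L\delta\le\frac{CL}{h}.$$
Thus $\Xi\le CL/(\mu h)$, and
$$T_1\le\frac{\ln\big(CL/(\mu h)\big)}{H-1/L}.\tag{12}$$

*Theorem 1.* Take $\mu=m+1-|\mathcal J|$. For $L\ge4q$, nonresonance and (6) give
$$\mu\ge\max\Big\{1,\frac{m+1}2-q\Big\}\ge\frac{m+1}{2q+2}.$$
So $\mu h\ge\delta/C$, and (12) yields $HT_1\le L+\ln L+C$. ∎

*Corollary 1.* Each reception needs at most $m+1$ attempts, so Theorem 2 gives the lower bound. For the upper bound, take $\mu=\lceil(m+1)/L\rceil$, which is eventually at most $m+1-|\mathcal J|$. Under our channel, each reception then takes at least
$$m+2-|\mathcal J|-\mu=(1-o(1))(m+1)$$
attempts, while (12) gives $HT_1\le L+2\ln L+C$. ∎

### F. Proof of Lemma 3

If $G=0$, then $\|M(t)\|\le Ce^{a_nt}$ by (4), and the sensor simply executes holds of length $T$. Now let $G>0$ and $\nu=n-1$.

*Step 1: coordinates.* Put $z=Zx$ and describe its direction by
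$$y=\pi(z):=(z_1,\dots,z_\nu)/z_n.$$
Write $e^{ST}=e^{a_nT}Q\operatorname{diag}(D,1)$, where $Q=Q(T)$ is a block rotation and $D=\operatorname{diag}(e^{(a_i-a_n)T})_{i\le\nu}$. Note that $\det D=e^{GT}$. By (4), a linearized hold of length $T+\theta$ maps $y$ to $\Gamma_T(Dy,\theta)$, where
$$\Gamma_T(Y,\theta)=\pi\Big(N(T+\theta)\,e^{S\theta}Q\begin{bmatrix}Y\\1\end{bmatrix}\Big).$$
Let $\Gamma^Q$ be the same map with $N$ in place of $N(T+\theta)$.

*Step 2: choice of the rotation.* Let $w=N^{-1}e_n$. Its last block is $w_r=E_r^{-1}e\neq0$, where $e$ is the last block of $e_n$. We require
$$Q_re\parallel w_r,\qquad\big|\det[\,g_j,\ E_jQ_jg_j\,]\big|\ge\eta_0\quad\text{for all }j<r\text{ of size two}.\tag{13}$$
Each determinant vanishes for exactly one angle of $Q_j$ modulo $\pi$.

If the last block has size one, the first condition always holds. Otherwise, it confines $T$ to an arithmetic progression. Along this progression, the other angles advance by irrational multiples of $\pi$, by Assumption 3. Each is therefore equidistributed modulo $\pi$, uniformly in the starting index.

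In both cases, for small $\eta_0>0$, the set of $T$ satisfying (13) has bounded gaps. We use only such $T$. The rotations satisfying (13) form a compact set, so the estimates below are uniform in $Q$.

*Step 3: a periodic pattern.* By (13), there are $Y^*$ and $\alpha$ with $Q(Y^*,1)=\alpha w$ and $|\alpha|=1/|w_r|$. If the last block has size two, then $Y^*_\nu=0$. We have $\Gamma^Q(Y^*,0)=0$, and $\Gamma_T-\Gamma^Q\to0$ in $C^1$ near this point as $T\to\infty$.

At this point, $P=\partial_Y\Gamma^Q$ is $\alpha^{-1}NQ$ without its last row and column, and $\beta=\partial_\theta\Gamma^Q$ is $NSw$ without its last entry. Truncating the factors in
$$NQ=N_-(EQ)(Q^{-1}N_+Q)$$
gives a factorization $P=P_-P_0P_+$. The vector $P_-^{-1}\beta$ is $g$ without its last entry.

We check the hypotheses of Lemma 2. For $j<r$, the pair $(\alpha^{-1}E_jQ_j,g_j)$ is controllable by (G3) and (13). If the last block has size two, one scalar pair remains. Its diagonal entry is nonzero, because $E_rQ_r$ is invertible and has eigenvector $e$. Its input entry is the first entry of $g_r=E_rS_rw_r$. This is nonzero, because $E_rw_r=e$ and $S_r$ has no real eigenvector.

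Next we solve
$$\Gamma_T(Y^\circ,\theta^\circ)=D^{-1}Y^\circ$$
near $(Y^*,0)$. If the last block has size one, fix $\theta^\circ=0$. If it has size two, fix $Y^\circ_\nu=0$. In either case, the right side tends to zero in $C^1$ as a function of the $\nu$ remaining unknowns.

The limiting Jacobian is $P$ in the first case, and $P$ with its last column replaced by $\beta$ in the second. After multiplication by $P_-^{-1}$, it is block triangular with invertible diagonal blocks. So a solution exists for large $T$, and its distance to $(Y^*,0)$ tends to zero.

Put $y^\circ=D^{-1}Y^\circ$, and let $x_T$ be the normalization of $Z^{-1}(y^\circ,1)$. There is $\eta_1\in(0,1/2)$ such that, for all large $T$, Lemma 2 applies to the derivatives of $\Gamma_T$ at any points within $\eta_1$ of $(Y^\circ,\theta^\circ)$.

*Step 4: replanning.* A *return plan* at $y$ consists of offsets $\theta_0,\dots,\theta_{\nu-1}$ for which the orbit
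$$y_0=y,\qquad y_{l+1}=\Gamma_T(Dy_l,\theta_l)$$
ends at $y_\nu=y^\circ$. Its $l$-th *deviation* is $|Dy_l-Y^\circ|+|\theta_l-\theta^\circ|$.

Suppose that all deviations are at most $\eta_1/2$ and that the sensor executes the hold $T+\theta_0$. The next direction is then within $C_3\delta$ of $y_1$, with $C_3$ independent of $T$ and $\delta$. This holds because $\partial_\theta\Gamma_T$ is bounded and the nonlinear terms contribute at most $\delta$ when $\varepsilon$ is small enough. Enlarge $C_3$ so that the initial direction in (ii) is also within $C_3\delta$ of $y^\circ$.

Now move the initial point of such a plan along a segment of length at most $C_3\delta$, keeping $y_\nu=y^\circ$ by the implicit function theorem. The variational equation is the recursion of Lemma 2. As long as the deviations stay below $\eta_1$, each changes by at most $CC_3\delta e^{GT}$. Choose the largest $T$ satisfying (13) and
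$$CC_3\,\delta e^{GT}\le\frac{\eta_1}{2\nu}.$$
The continuation then exists along the whole segment. Since the allowed $T$ have bounded gaps, (i) holds.

The sensor maintains a return plan whose $l$-th deviation is at most $(\nu-l)\eta_1/(2\nu)$. It obtains the first one by moving the constant plan at $y^\circ$. After each hold, the shifted plan $(\theta_1,\dots,\theta_{\nu-1},\theta^\circ)$ at $y_1$ has deviations at most $(\nu-l-1)\eta_1/(2\nu)$. Moving it to the actual direction restores the bound.

Hence all holds lie in $[T-1,T+1]$, and $Dy$ is bounded at all receptions. The latter gives $|e^{St}z|\le Ce^{a_nt}|z|$ for $0\le t\le T+1$. Since $N(t)$ is bounded, (4) proves (ii) for small $\varepsilon$. ∎

### G. Proof of Theorem 2

If $x_0=0$, the state stays at zero and any hold length can be used. Let $x_0\ne0$.

*Step 1 of the algorithm.* Fix $\lambda_1\in(\lambda,\lambda_0)$. During a hold of length at most $\delta$ that starts at $\hat x\in\mathcal X_c$, we have $|x-\hat x|\le C\delta|\hat x|$. For small $\delta$, this gives
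$$\dot V\le-2\lambda_0V(\hat x)+C\delta|\hat x|^2\le-2\lambda_1V(\hat x).$$
So $V(x(t))\le e^{-2\lambda_1t}V(x_0)$ throughout this step (cf. [1, Lemma 1]).

*One cycle.* Assume for now that the state is sufficiently small, depending on $\delta$. An executed plan from (S) that starts at $x$ takes a bounded time, keeps the norm of the state below $C|x|$, and misses its target by at most $C_1\delta|x|$.

Choose $C_2>C_1$ so large that every vector within $C_1$ of $C_2x_*$ has its direction in $\mathcal W$. Then every plan in step 2, except possibly the first, uses $n$ receptions. Step 3 establishes the hypothesis of Lemma 3 with $C_0=2C_1/\rho$.

Consider $W(t)=e^{\lambda t}|x(t)|$. For a constant $C_4$, this quantity is multiplied by at most

- $e^{-(L-C_4)}$ over each plan in step 2,
- $e^{C_4}$ over step 3,
- $e^{(a_n+\lambda)T+C_4}$ over each hold in step 4, and over any initial part of it.

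For large $J$, choose
$$J'=\Big\lfloor\frac{J(L-C_4)-C_4}{(a_n+\lambda)T+C_4}\Big\rfloor.$$
Then $W$ does not increase from the start of one cycle to the start of the next. Within a cycle, it exceeds its starting value by at most a constant factor. After step 1, we therefore have
$$|x(t)|\le Ce^{-(\lambda_1-\lambda)t_*}e^{-\lambda t}|x_0|.$$

For large $t_*$, this justifies the smallness assumption by induction over the receptions. It also gives $V(x(t))\le e^{-2\lambda t}V(x_0)$ for all $t\ge0$. The holds are bounded, so the mechanism is admissible.

*The average.* A cycle contains at most $nJ+J'+2n_0$ receptions and lasts at least $J'(T-1)$. As $J\to\infty$, the ratio of these two bounds tends to
$$\frac1{T-1}\Big(1+n\,\frac{(a_n+\lambda)T+C_4}{L-C_4}\Big)\le\frac{G+n(a_n+\lambda)}{L}+\frac C{L^2},$$
where we used Lemma 3(i). Since $G+n(a_n+\lambda)=H$, a sufficiently large $J$ gives $\liminf t_k/k\ge(L-C)/H$ for every initial state and every loss pattern. ∎
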